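# Sharp exponents for N-piece kernel regression with fractal-type covariates and heavy-tailed responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferraty, Martínez-Calvo and Vieu split a functional sample into $N$ pieces, smooth each piece with its own bandwidth, and tune the result by cross-validation. This paper determines what $N$ pieces can achieve when small ball probabilities are of order $h^d$, the response has tail index $p\in(1,2)$, and its conditional tail means are $\beta$-Hölder ($\beta\le1$) with constants that decay with the tail. The worst-case integrated squared error has exponent

$$\gamma_N=\frac{2\beta}{2\beta+d}\left(1-\frac{2-p}{p\,(1+\varrho+\dots+\varrho^{N-1})}\right),\qquad \varrho=\frac{(p-1)d}{(2-p)\beta}.$$

Thresholds on the response attain it. No rule selecting among $\exp(n^{o(1)})$ prescribed candidates improves it, whatever their structural functions, provided kernel windows hold a power of $n$ observations. For fixed $N$, least squares cross-validation attains $\gamma_N$. This follows from an oracle inequality valid for $n^{o(1)}$ candidates, any conditional moment of order $q>1$, and uniform small ball probabilities of any order. Its remainder exponent and its cardinality condition are sharp.

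**Key Words:** Functional data; Lower bounds; Cross-validation; Heavy tails; Structural function.

## 1 INTRODUCTION

Consider the model

$$Y=r(X)+\epsilon,\qquad \mathbb E(\epsilon|X)=0,$$

where $Y$ is real and $X$ takes values in a separable Hilbert space $(\mathcal H,\|\cdot\|)$. In a report cited below as FMV, Ferraty, Martínez-Calvo and Vieu study an estimate in which a structural function $\Psi(X,Y)$ divides the data into $N$ pieces, each with its own bandwidth (see also Ferraty et al. 2011). They show that cross-validation (CV) performs as well as the best of polynomially many candidates. Their theory treats splits that depend on $X$ alone, with separated pieces and a response having all moments. It leaves open how good the best split can be and what an additional piece brings.

Both questions are answered here for heavy-tailed responses and small ball probabilities of polynomial order. The main result is a lower bound for $N$ pieces that allows arbitrary structural functions and arbitrary selection rules. Its exponent $\gamma_N$ is attained and increases strictly with $N$. Thus every additional piece gains a power of $n$, and no fixed $N$ is optimal. The limit of $\gamma_N$ is the smaller of two familiar exponents: $2\beta/(2\beta+d)$ for regression (Stone 1982) and $2-2/p$ for a single mean (Devroye et al. 2016). The concern of this paper is the cost of a finite $N$, and whether CV can reach the best $N$-piece rate.

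The classical optimality theorems for kernel CV assume moments of all orders (Härdle and Marron 1985; Rachdi and Vieu 2007; Ait-Saïdi et al. 2008). Later oracle inequalities also use light tails (Conn and Li 2017; Azadkia 2019), while Leung (2005) handles outliers by changing the criterion. Regression under weak moment conditions is studied by Kuchibhotla and Patra (2022), Baraud and Maillard (2025) and Ding et al. (2025), without split estimates. Three ideas have precedents elsewhere: bandwidths attached to observations (Abramson 1982), shells of a heavy-tailed law treated at different resolutions (Fournier and Guillin 2015), and grids of the form $t_s=at_{s-1}^{\varrho}$, with their $\log\log n$ length, in batched bandits (Perchet et al. 2016).

Section 2 describes the method and Section 3 fixes notation. Section 4 gives the upper and lower bounds, and Section 5 treats cross-validation. Proofs are in Sections 6 and 7.

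## 2 RECALLING THE METHODOLOGY

### 2.1 Split kernel estimates

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Let $\mu$ be the law of $X$ and $\mathcal C$ its support. A *candidate* $\lambda$ consists of a measurable partition $E_1,\dots,E_N$ of $\mathcal C\times\mathbb R$, possibly with empty pieces, and bandwidths $h_1,\dots,h_N$. Every structural function of FMV yields such a partition. Put $h(x,y)=h_s$ on $E_s$, and $h(i)=h(X_i,Y_i)$. The estimate (2.1) of FMV is

$$\hat r_\lambda(x)=\sum_{i=1}^nY_i\,w_{i,h(i)}(x),\qquad w_{i,h}(x)=\frac{K(\|x-X_i\|/h)}{\sum_{j}K(\|x-X_j\|/h)},$$

with $0/0=0$. Since the variance of $Y$ may be infinite, accuracy is measured by

$$\mathrm{ISE}(\lambda)=\|\hat r_\lambda-r\|_\mu^2=\int(\hat r_\lambda-r)^2\,d\mu .$$

### 2.2 A special case

A *threshold split* is given by $1\le t_1\le\dots\le t_{N-1}$. Its pieces are

$$\{|y|\le t_1\},\quad\{t_1<|y|\le t_2\},\quad\dots,\quad\{|y|>t_{N-1}\}.$$

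### 2.3 The cross-validation rule

Let $\Lambda_n$ be a finite, non-random family of candidates with $N=N_n$ pieces. Let $\hat r_\lambda^{(-j)}$ be the estimate computed without the $j$th pair. Then $\lambda_{\rm CV}$ denotes any minimizer over $\Lambda_n$ of

$$\mathrm{CV}(\lambda)=\frac1n\sum_{j=1}^n\big(Y_j-\hat r_\lambda^{(-j)}(X_j)\big)^2 .$$

## 3 SOME NOTATIONS

### 3.1 The general setting

The following conditions are used.

**(A.1)** For some positive nondecreasing $\phi$ and $c_1,c_2>0$, one has $c_1\phi(h)\le\mathbb P(\|X-x\|\le h)\le c_2\phi(h)$ for all $x\in\mathcal C$ and $0<h\le1$.

**(A.2)** $K$ is measurable, vanishes outside $[0,1]$, and lies between two positive constants on $[0,1]$.

**(A.3)** For some fixed $\nu\in(0,1)$, every bandwidth in use satisfies $h\le1$ and $n\phi(h)\ge n^\nu$.

**(A.4)** $\ell:=N+\log(n\operatorname{card}\Lambda_n)=n^{o(1)}$.

These are weaker forms of (H.10), (H.15), (H.11) and (H.18) in FMV. Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$, $N$ and $\lambda$.

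Write $\Delta_h(x,x')=\mathbb I_{\{\|x-x'\|\le h\}}/(n\phi(h))$. By (A.1),

$$\int\Delta_h(x,x')\,d\mu(x)\asymp\frac1n,\qquad\|\Delta_h(\cdot,x')\|_\mu^2\asymp\frac1{n^2\phi(h)}.\tag{3.1}$$

Let $R$ be the set of $x\in\mathcal C$ such that $c_1/2\le\sum_i\Delta_h(x,X_i)\le2c_2$ for every bandwidth in use. For $x\in R$,

$$w_{i,h}(x)\asymp\Delta_h(x,X_i),\qquad\sum_iw_{i,h}(x)=1,\tag{3.2}$$

and the same holds for the remaining weights when one observation is left out. Let $\Omega$ be the event that all $X_j$ lie in $R$ and $\mu(R^c)\le\exp(-n^{\nu/2})$.

### 3.2 A heavy-tailed scenario

Fix $1<p<2$, $0<\beta\le1$ and $A>0$. Put $r_{>t}(x)=\mathbb E(Y\mathbb I_{\{|Y|>t\}}|X=x)$. Let $\mathcal P$ be the class of laws with $X\sim\mu$ such that, for all $x,x'\in\mathcal C$:

**(A.5)** $\mathbb P(|Y|>t\,|X=x)\le At^{-p}$ for $t>0$.

**(A.6)** $|r_{>t}(x)-r_{>t}(x')|\le A(1\vee t)^{1-p}\|x-x'\|^\beta$ for $t\ge0$.

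At $t=0$, (A.6) is the Hölder condition (H.12) of FMV.

*Remark 3.1.* Let $Y=a(X)+b(X)Z$, where $a,b$ are bounded and $\beta$-Hölder and $b\ge c$. Suppose $Z$ is independent of $X$, with a continuous density $f(z)\le C(1+|z|)^{-p-1}$. Then (A.5) and (A.6) hold for some $A$. Indeed, with $z=(t-a)/b$, the derivatives of $\int_z^\infty(a+bv)f(v)\,dv$ in $a$ and $b$ are $\mathbb P(Z>z)+tf(z)/b$ and $\mathbb E(Z\mathbb I_{\{Z>z\}})+tzf(z)/b$. Both are $O((1\vee t)^{1-p})$, and the lower tail is similar. This covers Student and skewed stable errors.

When $\phi(h)=h^d$ with $d>0$ (the *fractal-type* case), set

$$\gamma=\frac{2\beta}{2\beta+d},\quad\varrho=\frac{(p-1)d}{(2-p)\beta},\quad\Gamma_s=\sum_{j=0}^{s-1}\varrho^j,\quad\gamma_N=\gamma\Big(1-\frac{2-p}{p\,\Gamma_N}\Big).$$

The identity $\gamma\{1-(2-p)(1-\varrho)/p\}=2-2/p$ shows that $\gamma_N$ increases strictly to $\gamma_\infty=\min(\gamma,2-2/p)$.

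Finally, $\mathcal D_{n,N}$ denotes the family of threshold splits with $N$ pieces, thresholds in $\{1,2,4,\dots\}\cap[1,n]$, and bandwidths in $\{1,\frac12,\frac14,\dots\}$ satisfying (A.3).

## 4 RATES OF THE SPLIT KERNEL ESTIMATE

**Theorem 4.1.** *Assume (A.1)–(A.3) and $N=n^{o(1)}$. For a threshold split with thresholds at most $n^{1/p}$, put $t_0=1$ and $t_N=n^{1/p}$. Then*

$$\sup_{\mathcal P}\mathbb E\sqrt{\mathrm{ISE}(\lambda)}\le C\sum_{s=1}^N\left\{t_{s-1}^{1-p}h_s^\beta+\Big(\frac{t_s^{2-p}}{n\phi(h_s)}\Big)^{1/2}\right\}.\tag{4.1}$$

*If $\phi(h)=h^d$ and $\nu\le\gamma$, some $\lambda\in\mathcal D_{n,N}$ makes this bound at most $CNn^{-\gamma_N/2}$.*

The next theorem is the main result. The pieces may depend on both $X$ and $Y$ in any measurable way. The minimum is taken inside the probability, so every data-driven choice within $\Lambda_n$ is covered.

**Theorem 4.2.** *Assume (A.1)–(A.4) with $\phi(h)=h^d$. There are laws $P_n\in\mathcal P$, with $0\le Y\le n^{1/p}$, under which*

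$$\mathbb P\Big(\min_{\lambda\in\Lambda_n}\mathrm{ISE}(\lambda)\ge\ell^{-15-16\beta/d}\,n^{-\gamma_N}\Big)\to1 .$$

For fixed $N$ and polynomial families, as in FMV, the two bounds differ by a power of $\log n$. Taking expectations shows that the lower bound also applies to the minimal mean integrated squared error, which is the benchmark of FMV.

**Corollary 4.1.** *Assume (A.1)–(A.3), $\phi(h)=h^d$, $\nu\le\gamma$ and $\varrho\ne1$. Let $N^*=\log\log n/|\log\varrho|$.*

*(i) With $N=\lceil N^*\rceil$, some threshold split has $\mathrm{ISE}=O_P((\log\log n)^2n^{-\gamma_\infty})$, uniformly over $\mathcal P$.*

*(ii) If $N\le(1-\delta)N^*$ for some $\delta\in(0,1)$ and $\operatorname{card}\Lambda_n$ is polynomial in $n$, there are $P_n\in\mathcal P$ under which, with probability tending to one,*

$$\min_{\lambda\in\Lambda_n}\mathrm{ISE}(\lambda)\ge n^{-\gamma_\infty}\exp\{c(\log n)^\delta\}.$$

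*Remark 4.1.* For $\beta=1$, $d=2$ and $p=3/2$, the exponents are $\gamma_1=1/3$, $\gamma_2=4/9$ and $\gamma_3=10/21$, with limit $1/2$. Discarding the responses above a level $t$ gives the usual bound $h^{2\beta}+t^{2-2p}+t^{2-p}/(nh^d)$, whose best exponent is here $2/5$.

## 5 ASYMPTOTIC STUDY OF THE CV CRITERION

### 5.1 Technical assumptions

Here $\phi$ is general, so infinite-dimensional covariates are allowed. Conditions (A.5) and (A.6) are replaced by the following.

**(A.7)** For some $q\in(1,2]$ and $A'<\infty$, one has $\mathbb E(|Y|^q|X=x)\le A'$ on $\mathcal C$.

**(A.8)** $N\operatorname{card}\Lambda_n=n^{o(1)}$.

### 5.2 Optimality of the cross-validated parameters

Let $\hat\sigma_\epsilon^2=n^{-1}\sum_j\epsilon_j^2$. This quantity may diverge, but it does not depend on $\lambda$.

**Theorem 5.1.** *Assume (A.1)–(A.3), (A.7) and (A.8). For every $\delta>0$ there is $c>0$ such that, with probability tending to one uniformly over the laws satisfying (A.7),*

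$$|\mathrm{CV}(\lambda)-\hat\sigma_\epsilon^2-\mathrm{ISE}(\lambda)|\le n^{-c}\,\mathrm{ISE}(\lambda)+n^{2/q-2+\delta}\quad\text{for all }\lambda\in\Lambda_n,\tag{5.1}$$

$$\mathrm{ISE}(\lambda_{\rm CV})\le(1+3n^{-c})\min_{\lambda\in\Lambda_n}\mathrm{ISE}(\lambda)+3n^{2/q-2+\delta}.\tag{5.2}$$

**Corollary 5.1.** *Assume (A.1)–(A.3), $\phi(h)=h^d$ and $\nu\le\gamma$. For fixed $N$ and $\Lambda_n=\mathcal D_{n,N}$, one has $\mathrm{ISE}(\lambda_{\rm CV})=O_P(n^{-\gamma_N})$ uniformly over $\mathcal P$.*

The family $\mathcal D_{n,N}$ does not depend on $p$, $\beta$ or $A$.

### 5.3 Limits of the optimality result

Unlike Theorem 5.1 of FMV, the result above needs no separation of the pieces, no entropy condition, no smoothness of $r$ and no variance. It also allows splits that depend on $Y$. In exchange, it concerns ISE in probability, has an additive remainder, and admits fewer candidates. The last two restrictions cannot be removed.

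**Theorem 5.2.** *Let $q\in(1,2]$, and let $M=M_n\to\infty$ be powers of two with $M=o(n^{1-1/q})$. There are a design, a kernel and families of $M+1$ two-piece candidates satisfying (A.1)–(A.3), and laws $P_n$ satisfying (A.7) with $A'=2$, such that*

$$\mathbb E\min_{\lambda\in\Lambda_n}\mathrm{ISE}(\lambda)\le2n^{2/q-2},\qquad\liminf_n\mathbb P\Big(\mathrm{ISE}(\lambda_{\rm CV})\ge\tfrac12Mn^{2/q-2}\Big)\ge e^{-1}.$$

Taking $M$ to grow slowly shows that (5.2) fails for $\delta=0$. Taking $M$ of the order of a small power of $n$ shows that (A.8) cannot be relaxed to $\operatorname{card}\Lambda_n\le n^\alpha$ for any $\alpha>0$.

## 6 PROOFS OF RESULTS OF SECTION 4

### 6.1 Proof of Theorem 4.1

Take $\Lambda_n=\{\lambda\}$. Since $|\hat r_\lambda-r|\le\sum_i|Y_i|+C$, the contribution of $R^c$ to the risk is at most $Cn(\mathbb E\mu(R^c))^{1/2}$. This is negligible by Lemma 6.1.

Now work on $R$, conditionally on the covariates. By (A.6), the regression function of the $s$th piece is $\beta$-Hölder with constant $2At_{s-1}^{1-p}$. By (3.2), its bias is at most $2At_{s-1}^{1-p}h_s^\beta$. Condition (A.5) gives

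$$\mathbb E(Y^2\mathbb I_{\{|Y|\le t\}}|X)\le Ct^{2-p},\qquad\mathbb E(|Y|\mathbb I_{\{|Y|>t\}}|X)\le Ct^{1-p}.$$

By independence, (3.1) and (3.2), the centred contribution of the responses in piece $s$ with $|Y_i|\le t_s$ has expected squared norm at most $Ct_s^{2-p}/(n\phi(h_s))$. Only the responses above $t_N$ remain. By the triangle inequality, their centred contribution has expected norm at most

$$Ct_N^{1-p}\phi(h_N)^{-1/2}=C\{t_N^{2-p}/(n\phi(h_N))\}^{1/2}.$$

This proves (4.1).

For the last assertion, use Lemma 6.2 with $m=n$ and $h_s=\eta_s$. Each term of (4.1) equals $n^{-\gamma_N/2}$, and $n\eta_s^d\ge n^\gamma$ by (6.5). Round the thresholds down and the bandwidths up to powers of two. This preserves (A.3) and changes each term by a bounded factor. □

### 6.2 Proof of Theorem 4.2

The response will have $N+1$ positive levels, each requiring a bandwidth from its own interval. A candidate has only $N$ bandwidths, so one level is either undersmoothed or oversmoothed.

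Call an event *overwhelming* if its complement has probability at most $e^{-c\ell^2}$. An intersection of $n^C\operatorname{card}\Lambda_n\le e^{C\ell}$ such events is overwhelming. By Lemma 6.1, so is $\Omega$, which is assumed below.

**Step 1: the laws.** Put $b=14+16\beta/d$ and $m=n\ell^{-b}$. Take $t_0,\dots,t_N$ and $\eta_1,\dots,\eta_N$ from Lemma 6.2. Define

$$\pi_k=\ell^{-2}t_k^{-p}\ \ (0\le k\le N),\qquad a_k=\ell^{-4/d}\eta_k\ \ (1\le k\le N),\qquad\zeta_k=\ell^{-8/d}\eta_{k+1}\ \ (0\le k<N),$$

and $a_0=0$, $a_{N+1}=\infty$. From $t_k^p\le m$ and (6.5),

$$n\pi_k\ge\ell^{12},\qquad n\pi_k\zeta_k^{2\beta+d}\ge\ell^4.\tag{6.1}$$

For $k<N$, choose a maximal set of points $z_{kl}\in\mathcal C$, $1\le l\le J_k$, at mutual distances greater than $2\zeta_k$. Let $g_{kl}(x)=(1-\|x-z_{kl}\|/\zeta_k)_+$. For fixed $k$ these functions have disjoint supports, and (A.1) gives

$$J_k\asymp\zeta_k^{-d},\qquad\int g_{kl}\,d\mu\asymp\int g_{kl}^2\,d\mu\asymp\zeta_k^d.$$

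With independent uniform signs $\theta_{kl}$, put $f_k=\sum_l\theta_{kl}g_{kl}$ and $f_N=0$. Then $|f_k|\le1$, and $\zeta_k^\beta f_k$ is $\beta$-Hölder with constant $2$.

Given the signs, generate an observation as follows. Independently of $X$, give it label $k$ with probability $\pi_k$, and no label with the remaining probability. An unlabelled observation has $Y=0$. With label $k$, set $Y=t_k\chi$, where $\chi$ is Bernoulli with mean $\frac12+\frac14\zeta_k^\beta f_k(X)$ (mean $\frac12$ if $k=N$).

Summing over the levels $t_k>t$ proves (A.5) and (A.6) with constant $(N+1)\ell^{-2}\le A$. Every choice of signs therefore gives a law in $\mathcal P$.

Put $e=r-\mathbb I_R\hat r_\lambda$. It suffices to show that, for each $\lambda$, the event

$$\|e\|_\mu^2\ge c\,\ell^{-b}m^{-\gamma_N}\tag{6.2}$$

is overwhelming under the joint law of signs and data. Indeed, $\sqrt{\mathrm{ISE}(\lambda)}\ge\|e\|_\mu-C\mu(R^c)^{1/2}$ and $m\le n$. A union bound over $\Lambda_n$ and Fubini's theorem then provide signs for which the theorem holds.

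**Step 2: a level with no suitable bandwidth.** Fix $\lambda$. One of the $N+1$ disjoint intervals $(a_k,a_{k+1}]$ contains none of its bandwidths. Fix such a $k$ and put

$$G=\{x:h(x,t_k)\le a_k\},\qquad v_i=t_k\,\mathbb I_R\,w_{i,h(X_i,t_k)}.$$

Outside $G$ one has $h(x,t_k)>a_{k+1}$. An observation with label $k$ contributes exactly $\chi_iv_i$ to $\mathbb I_R\hat r_\lambda$.

**Step 3: the case $\mu(G)\ge1/\ell$.** Here $k\ge1$. Since $N\le\ell$, there is one bandwidth $h\le a_k$ such that $G'=\{x:h(x,t_k)=h\}$ has mass at least $\ell^{-2}$. Let $I$ index the observations with label $k$ and covariate in $G'$.

Because $h^d\le\ell^{-4}$, Chernoff's bound and (6.1) make the following overwhelming: $|I|\ge n\pi_k/(2\ell^2)$, and each $X_i$ has at most $Cn\pi_k\ell^{-4}$ observations of label $k$ within distance $2h$.

For $i\in I$, (3.1) and (3.2) give $\|v_i\|_\mu^2\asymp t_k^2/(n^2h^d)$ on $\Omega$. Also, $v_i$ and $v_j$ are orthogonal when $\|X_i-X_j\|>2h$. Let $V$ be the operator with columns $v_i$, $i\in I$. Bounding the row sums of its Gram matrix yields

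$$\frac{\|V\|_{\rm HS}^2}{\|V\|_{\rm op}^2}\ge c\ell^2,\qquad\|V\|_{\rm HS}^2\ge\frac{c\,t_k^{2-p}}{n\ell^4a_k^d}=c\,\ell^{-b}m^{-\gamma_N},$$

where the equality is (6.4).

Corollary 2.4 of Rudelson and Vershynin (2013) states that, if $\xi$ has independent centred coordinates with unit variance and bounded sub-Gaussian norm, then for every $y$,

$$\mathbb P\big(\|V\xi-y\|<\tfrac12\|V\|_{\rm HS}\big)\le2\exp\big(-c\|V\|_{\rm HS}^2/\|V\|_{\rm op}^2\big).$$

Condition on the signs, covariates, labels and $(\chi_i)_{i\notin I}$. The $\chi_i$, $i\in I$, are then independent with variances in $[3/16,1/4]$, so standardizing them changes both norms of $V$ by bounded factors. This proves (6.2).

**Step 4: the case $\mu(G)<1/\ell$.** Here $k<N$. Drop the index $k$ from $\zeta,J,g_l,\theta_l$. Let $I$ now index all observations with label $k$, and put $\omega=\frac14\pi_kt_k\zeta^\beta$. Then

$$e=\omega f_k+F-\sum_{i\in I}(\chi_i-\tfrac12)v_i.$$

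The function $F$ depends only on the covariates, the labels, and the signs and Bernoulli variables of other levels. It is therefore independent of $(\theta_l)$. With inner products taken in $L^2(\mu)$,

$$\langle g_l,e\rangle=\theta_l\,\omega\|g_l\|_\mu^2+\langle g_l,F\rangle-Q_l,\qquad Q_l=\sum_{i\in I}(\chi_i-\tfrac12)\langle g_l,v_i\rangle.\tag{6.3}$$

The claim is that $\sum_l|Q_l|\le C\omega/\ell$ overwhelmingly. By (6.1), $J\le Cn$, and Chernoff's bound makes the following counts overwhelming:

$$|I|\le2n\pi_k,\qquad\#\{i\in I:X_i\in G\}\le2n\pi_k/\ell,\qquad\max_l\#\{i\in I:g_l(X_i)>0\}\le Cn\pi_k\zeta^d.$$

Moreover $\sum_l\langle g_l,v_i\rangle\le Ct_k/n$ for all $i$. If $X_i\notin G$, then

$$\langle g_l,v_i\rangle\le\frac{Ct_k\zeta^d}{na_{k+1}^d}=\frac{Ct_k}{n\ell^4}.$$

Write $\chi_i-\frac12=\chi_i^\circ+\frac14\zeta^\beta f_k(X_i)$, where $\chi_i^\circ$ is centred given the signs, covariates and labels. This splits $Q_l$ into three parts.

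*(a) The terms $\chi_i^\circ$.* Apply Hoeffding's inequality for each $l$, then Cauchy–Schwarz. Overwhelmingly, the contribution to $\sum_l|Q_l|$ is at most

$$\ell\Big(J\sum_{i\in I}\sum_l\langle g_l,v_i\rangle^2\Big)^{1/2}\le\frac{C\ell\,t_k\sqrt{J|I|}}{n}\le\frac{C\ell\,\omega}{(n\pi_k\zeta^{2\beta+d})^{1/2}}\le\frac{C\omega}\ell .$$

*(b) The mean terms with $X_i\in G$.* They contribute at most $C\zeta^\beta(n\pi_k/\ell)(t_k/n)\le C\omega/\ell$.

*(c) The mean terms with $X_i\notin G$.* Their sum is $\sum_{l'}M_{ll'}\theta_{l'}$, where

$$M_{ll'}=\tfrac14\zeta^\beta\sum_{i\in I,\ X_i\notin G}g_{l'}(X_i)\langle g_l,v_i\rangle.$$

These coefficients are independent of the signs. The bounds above give $0\le M_{ll'}\le C\omega\zeta^d\ell^{-4}$ and $\sum_{l,l'}M_{ll'}\le C\omega$. As in (a), the contribution is overwhelmingly at most $\ell(J\sum_{l,l'}M_{ll'}^2)^{1/2}\le C\omega/\ell$.

This proves the claim. Since $J\ge c\ell^8$ and $F$ is independent of $(\theta_l)$, overwhelmingly at least $J/4$ indices satisfy $\theta_l\langle g_l,F\rangle\ge0$. Using $\sum_lg_l\le1$ and (6.3),

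$$\|e\|_\mu\ge\sum_l|\langle g_l,e\rangle|\ge cJ\omega\zeta^d-C\omega/\ell\ge c\omega.$$

By (6.4), $\omega^2=\frac1{16}\ell^{-4-16\beta/d}m^{-\gamma_N}$, so (6.2) follows. □

### 6.3 Proof of Corollary 4.1

For $\varrho\ne1$, summing the geometric series gives $\gamma_\infty-\gamma_N\asymp e^{-N|\log\varrho|}$. In case (i), $(\gamma_\infty-\gamma_N)\log n$ is bounded, and Theorem 4.1 with Markov's inequality applies. In case (ii), this quantity is at least $c(\log n)^\delta$. Theorem 4.2 applies with $\ell=O(\log n)$, and the power of $\ell$ is absorbed by reducing $c$. □

### 6.4 Technical lemmas

#### 6.4.1 Formulation and proof of Lemma 6.1

**Lemma 6.1.** *Under (A.1)–(A.4), $\mathbb E\mu(R^c)+\mathbb P(\Omega^c)\le\exp(-cn^\nu)$.*

*Proof.* For fixed $x$ and $h$, the number of covariates within distance $h$ of $x$ is binomial, with mean between $c_1n\phi(h)$ and $c_2n\phi(h)$. By Chernoff's bound, the inequalities defining $R$ fail with probability at most $2\exp(-cn^\nu)$. The same holds at $x=X_j$ after conditioning on $X_j$. Sum over the $\exp(n^{o(1)})$ bandwidths and over $j$, integrate in $x$, and apply Markov's inequality to $\mu(R^c)$. □

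#### 6.4.2 Formulation and proof of Lemma 6.2

**Lemma 6.2.** *For $m>1$, put $t_s=m^{\Gamma_s/(p\Gamma_N)}$ for $0\le s\le N$, and $\eta_s=(t_{s-1}^{2p-2}t_s^{2-p}/m)^{1/(2\beta+d)}$ for $1\le s\le N$. Both sequences increase strictly, $t_0=1$, $t_N=m^{1/p}$, and*

$$t_{s-1}^{2-2p}\eta_s^{2\beta}=\frac{t_s^{2-p}}{m\eta_s^d}=m^{-\gamma_N},\tag{6.4}$$

$$t_{s-1}^p/m<\eta_s^{2\beta+d}<t_s^p/m\le1.\tag{6.5}$$

*Proof.* Since $t_{s-1}<t_s$, (6.5) holds, and it shows that $\eta_s$ increases. The first equality in (6.4) is the definition of $\eta_s$. Because $(2p-2)(1-\gamma)=(2-p)\gamma\varrho$, the common value is $m^{-\gamma}(t_s/t_{s-1}^\varrho)^{(2-p)\gamma}$. It remains to use $\Gamma_s-\varrho\Gamma_{s-1}=1$. □

## 7 PROOFS OF RESULTS OF SECTION 5

### 7.1 Proof of Theorem 5.1

For nonnegative random variables indexed by $\lambda$, write $U\preceq V$ if, for every $\delta'>0$,

$$\mathbb P(U_\lambda\le n^{\delta'}V_\lambda\text{ for all }\lambda\in\Lambda_n)\to1.$$

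This relation is transitive, respects sums and products, and absorbs powers of $N$. By (A.8) and Markov's inequality, it holds whenever $V_\lambda$ is $\mathcal F$-measurable and $\mathbb E(U_\lambda|\mathcal F)\le CV_\lambda$ for all $\lambda$, on an $\mathcal F$-event of probability tending to one. All bounds below depend on the conditional law of $Y$ only through $q$ and $A'$.

Fix $0<\kappa<\min(\nu/2,\delta/5)$. Put

$$T=n^\kappa,\qquad\tau=n^{1/q-1},\qquad B=\{i:|Y_i|>T\},\qquad S_B^2=\sum_{i\in B}\frac{Y_i^2}{n^2\phi(h(i))}.$$

With $f_j=\hat r_\lambda^{(-j)}-r$, put also

$$L^2=\mathrm{ISE}(\lambda),\qquad\tilde L^2=\frac1n\sum_jf_j(X_j)^2,\qquad W=L+\tilde L+\tau.$$

Lemmas 7.1 and 7.2 give, with probability tending to one and for all $\lambda$,

$$|\tilde L^2-L^2|+|\mathrm{CV}(\lambda)-\hat\sigma_\epsilon^2-L^2|\le n^{-\kappa/4}W^2+n^{4\kappa}\tau^2.$$

The bound on the first term implies $W^2\le C(L^2+n^{4\kappa}\tau^2)$. Substituting this proves (5.1) with $c=\kappa/5$. Applying (5.1) to $\lambda_{\rm CV}$ and to a minimizer of ISE gives (5.2). □

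### 7.2 Proof of Corollary 5.1

One has $\operatorname{card}\mathcal D_{n,N}\le(C\log n)^{2N}$, and (A.5) implies (A.7) for every $q\in(1,p)$. Since $\gamma_N<2-2/p$, choose $q$ and $\delta$ with $2-2/q-\delta>\gamma_N$. Combine (5.2) with Theorem 4.1. □

### 7.3 Proof of Theorem 5.2

Take an orthonormal family $(\mathbf e_w)$ indexed by finite binary words. Let $X=\sqrt{3/2}\sum_{k\ge1}2^{-k}\mathbf e_{b_1\dots b_k}$, with independent fair bits $b_k$. Two points whose longest common prefix has length $j$ are at distance $2^{-j}$. Thus (A.1) holds with $\phi(h)=h$, and the balls of radius $1/M$ form a partition $\mathcal C_1,\dots,\mathcal C_M$ into sets of equal mass. Take $K=\mathbb I_{[0,1]}$ and $\nu=1/2$.

Let $\tau=n^{1/q-1}$. Independently of $X$, let $Y=n\tau$ with probability $1/n$, $Y=1$ with probability $M\tau$, and $Y=0$ otherwise. Then $\mathbb EY^q\le2$ and $r$ is constant.

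Candidate $0$ uses bandwidth $1$ throughout. It returns $\bar Y$, so $\mathbb E\,\mathrm{ISE}(0)\le2\tau^2$. Candidate $l\in\{1,\dots,M\}$ uses bandwidth $1/M$ on $\mathcal C_l\times\{1\}$ and bandwidth $1$ elsewhere.

Let $n_l$ count the covariates in $\mathcal C_l$, and let $k_l$ count those with response $1$. By Chernoff's bound, $n_l\sim n/M$ and $k_l\sim n\tau$ in probability, uniformly in $l$. Since

$$\hat r_l=\bar Y-k_l/n+(k_l/n_l)\mathbb I_{\mathcal C_l},$$

its variance under $\mu$ gives $\min_{l\ge1}\mathrm{ISE}(l)\ge(1-o_P(1))M\tau^2$.

With probability tending to $e^{-1}$, exactly one response equals $n\tau$. Work on this event, and let $\mathcal C_l$ contain the corresponding covariate. The leave-one-out residuals of candidate $0$ are $e_j=n(Y_j-\bar Y)/(n-1)$. With $z_j=\mathbb I_{\{X_j\in\mathcal C_l,\,Y_j=1\}}$, candidate $l$ changes the $j$th prediction by

$$d_j=\mathbb I_{\mathcal C_l}(X_j)\frac{k_l-z_j}{n_l-1}-\frac{k_l-z_j}{n-1}.$$

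Hence $n^{-1}\sum_jd_j^2\sim M\tau^2$. Since $\sum_je_j=0$ and $\bar Y\sim M\tau$,

$$\sum_je_jd_j=\frac{k_l}{n_l-1}\cdot\frac n{n-1}\,(n\tau+k_l-n_l\bar Y)+O(k_l/n_l)\sim nM\tau^2.$$

Therefore $\mathrm{CV}(l)-\mathrm{CV}(0)\sim-M\tau^2<0$, and CV selects one of the candidates $1,\dots,M$. □

### 7.4 Technical lemmas

The first two lemmas use the hypotheses of Theorem 5.1 and the notation of Section 7.1. The inequality of von Bahr and Esseen (1965) will be needed: for independent centred real $\xi_i$ and $1\le q\le2$, one has $\mathbb E|\sum\xi_i|^q\le2\sum\mathbb E|\xi_i|^q$.

#### 7.4.1 Formulation and proof of Lemma 7.1

**Lemma 7.1.** *One has $|\mathrm{CV}(\lambda)-\hat\sigma_\epsilon^2-\tilde L^2|\preceq\tau W$ and $S_B\preceq W$.*

*Proof.* Condition on covariates for which $\Omega$ holds. Equip $\mathbb R^n$ with $\langle u,v\rangle_n=n^{-1}\sum_ju_jv_j$. Let $\tilde w_{i,h}\in\mathbb R^n$ have as $j$th coordinate the weight of observation $i$ at $X_j$ when $j$ is left out. Its $i$th coordinate is zero. Then

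$$(f_j(X_j))_j=b+U,\qquad U=\sum_iU_i,\qquad U_i=Y_i\tilde w_{i,h(i)}-\mathbb E(Y_i\tilde w_{i,h(i)}\,|X_1,\dots,X_n),$$

where $b$ depends only on the covariates. Let $V_i$ have $\epsilon_i$ in coordinate $i$ and zeros elsewhere, and let $\epsilon=\sum_iV_i$. The pairs $(U_i,V_i)$ are conditionally independent and centred, and $\langle U_i,V_i\rangle_n=0$.

Since every covariate lies in $R$, one has $\langle1,\tilde w_{i,h}\rangle_n\asymp1/n$. For any $g\in\mathbb R^n$, Cauchy–Schwarz gives

$$\sum_i\langle|g|,\tilde w_{i,h}\rangle_n^2\le\frac Cn\sum_i\langle g^2,\tilde w_{i,h}\rangle_n=\frac Cn\|g\|_n^2.\tag{7.1}$$

Now $|\langle g,Y_i\tilde w_{i,h(i)}\rangle_n|\le|Y_i|\sum_s\langle|g|,\tilde w_{i,h_s}\rangle_n$. By (A.7), (7.1) and Hölder's inequality,

$$\sum_i\mathbb E|\langle g,U_i\rangle_n|^q\le(CN\tau\|g\|_n)^q.$$

The same bound holds for $V_i$, since $\langle g,V_i\rangle_n=g_i\epsilon_i/n$.

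The von Bahr–Esseen inequality now yields $|\langle b,U\rangle_n|+|\langle b,\epsilon\rangle_n|\preceq\tau\|b\|_n$. From $\|b\|_n^2\le\|b\|_n\tilde L+|\langle b,U\rangle_n|$ it follows that $\|b\|_n\preceq W$, and then $\|U\|_n\preceq W$.

Put $S^2=\sum_i\|U_i\|_n^2$. Lemma 7.3 applied to the pairs $(U_i,U_i)$ gives $|\|U\|_n^2-S^2|\preceq\tau(\|U\|_n+S)$, so $S\preceq W$. Applied to $(U_i,V_i)$, it then gives $|\langle U,\epsilon\rangle_n|\preceq\tau W$. The first assertion follows from

$$\mathrm{CV}(\lambda)=\hat\sigma_\epsilon^2+\tilde L^2-2\langle b+U,\epsilon\rangle_n.$$

For $i\in B$, let $g$ be the indicator of $\{j:\|X_j-X_i\|\le h(i)\}$. Then $\|g\|_n^2\le C\phi(h(i))$ and $\langle g,\tilde w_{i,h(i)}\rangle_n\ge c/n$. Also $0\le\langle g,\tilde w_{i,h_s}\rangle_n\le C/n$ for every $s$. The centring term of $U_i$ is a combination of the $\tilde w_{i,h_s}$ whose coefficients have absolute sum at most $\mathbb E(|Y_i|\,|X_i)\le C$. Hence

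$$|\langle g,U_i\rangle_n|\ge(c|Y_i|-C)/n\ge c|Y_i|/(2n).$$

Thus $\|U_i\|_n^2\ge cY_i^2/(n^2\phi(h(i)))$, and $S_B\le CS\preceq W$. □

#### 7.4.2 Formulation and proof of Lemma 7.2

**Lemma 7.2.** *One has $|\tilde L^2-L^2|\preceq T^{-1/2}W^2+T^3\tau^2$.*

*Proof.* The large responses are held fixed, and a stability argument in the manner of Rogers and Wagner (1978) is applied to the others.

**Step 1: a bounded modification.** Let $R'$ be the set of $x\in\mathcal C$ with $\sum_{i\in B}\Delta_h(x,X_i)\le1/T$ for every bandwidth in use. This sum has mean $O(T^{-q})=o(1/T)$, and $n\phi(h)/T\ge n^{\nu-\kappa}$. As in Lemma 6.1, with probability tending to one, all $X_j$ lie in $R'$ and $\mu(R'^c)\le\exp(-n^{\nu/2})$. By Markov's inequality, one also has $|B|\le n/T$ and $\max_i|Y_i|\le n$ with probability tending to one.

For a set $J$ of deleted indices, put $K_{s,i}(x)=K(\|x-X_i\|/h_s)$ and

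$$D_s^J=\max\Big(\sum_{i\notin J}K_{s,i},\ c_0n\phi(h_s)\Big),\qquad\bar w_{i,s}^J=K_{s,i}/D_s^J,$$

$$F_J=\mathbb I_{R'}\Big(\sum_s\sum_{i\notin J}Y_i\mathbb I_{E_s}(X_i,Y_i)\,\bar w_{i,s}^J-r\Big).$$

Write $F$, $F_j$, $F_{ij}$ for $J=\emptyset,\{j\},\{i,j\}$. For small $c_0$, the truncation of $D_s^J$ is inactive on $R$ when $|J|\le1$. The modification then affects only $R^c\cup R'^c$, where all the functions are $O(n^2)$ once $\max_i|Y_i|\le n$. So, with probability tending to one, for all $j$ and $\lambda$,

$$F_j(X_j)=f_j(X_j),\qquad|L-\|F\|_\mu|+\|f_j-F_j\|_\mu\le1/n.\tag{7.2}$$

On $R'$, Cauchy–Schwarz bounds each inner sum of $F_J$ in absolute value by $T+C\sqrt{n/T}\,S_B$. Thus

$$H=CN(T+\sqrt{n/T}\,S_B)$$

bounds both these sums and $|F_J|$. Deleting one more index $i$ reduces $D_s^J$ by at most $K_{s,i}$, whence

$$|F_J-F_{J\cup\{i\}}|\le\sum_s\big(|Y_i|\mathbb I_{E_s}(X_i,Y_i)+H\big)\bar w_{i,s}^J.\tag{7.3}$$

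Note that $\bar w_{i,s}^J\le C\Delta_{h_s}(\cdot,X_i)$ and $\sum_{i\notin J}\bar w_{i,s}^J\le1$. For $i\notin B\cup J$, (7.3) and $|F_J|\le H$ give

$$(F_J-F_{J\cup\{i\}})^2\le CH^2\sum_s\Delta_{h_s}(\cdot,X_i),\qquad\sum_{i\notin B\cup J}(F_J-F_{J\cup\{i\}})^2\le4N^2H^2.\tag{7.4}$$

Put $u=NH/\sqrt n$. By Lemma 7.1 and $n^{-1/2}\le\tau$,

$$n^{-1/2}\le u\preceq T\tau+T^{-1/2}W.\tag{7.5}$$

**Step 2: concentration of the norm.** Condition on $B$ and $(X_i,Y_i)_{i\in B}$, and write $\mathbb E'$ for the conditional expectation. This fixes $R'$, $H$ and $u$. The other pairs are i.i.d., and their covariate law $\mu'$ satisfies $d\mu'/d\mu=1+O(1/T)$. In this step and the next, indices lie outside $B$, and norms and inner products are those of $L^2(\mu')$.

Let $Z=\|F\|$ and $\bar Z^2=\mathbb E'Z^2$. By (7.4) and (3.1), $|\|F_J\|-Z|\le Cu$ for $|J|\le2$. With $g=F/\|F\|$ and $g_i=F_i/\|F_i\|$,

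$$|Z-\|F_i\||\le2H\sum_s\langle|g|+|g_i|,\bar w_{i,s}^{\emptyset}\rangle.$$

As in (7.1), $\sum_i\langle|g|,\bar w_{i,s}^{\emptyset}\rangle^2\le C/n$. Since $g_i$ is independent of $X_i$,

$$\mathbb E'\langle|g_i|,\bar w_{i,s}^{\emptyset}\rangle^2\le\frac Cn\,\mathbb E'\langle g_i^2,\Delta_{h_s}(\cdot,X_i)\rangle\le\frac C{n^2}.$$

The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) bounds the conditional variance of $Z$ by $\sum_i\mathbb E'(Z-\|F_i\|)^2\le Cu^2$. Therefore $\bar Z\preceq Z+u$.

**Step 3: test points outside $B$.** Put $\xi_j=F_j(X_j)^2-\|F_j\|^2$ and $\xi_j^i=F_{ij}(X_j)^2-\|F_{ij}\|^2$. Both are centred given all pairs but the $j$th, and $\xi_j^i$ does not depend on the $i$th pair. For $i\ne j$, this and symmetry give

$$\mathbb E'\xi_i\xi_j=\mathbb E'(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\le\mathbb E'(\xi_j-\xi_j^i)^2\le2\,\mathbb E'\!\int(F_j^2+F_{ij}^2)(F_j-F_{ij})^2d\mu'.$$

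Sum over $i$. For the term in $F_j^2$, use the second bound of (7.4). For the term in $F_{ij}^2$, use the first bound and integrate over $X_i$. Together with $\mathbb E'\xi_j^2\le H^2\mathbb E'\|F_j\|^2$, this gives

$$\mathbb E'\Big(\frac1n\sum_{j\notin B}\xi_j\Big)^2\le Cu^2(\bar Z^2+u^2).$$

By Step 2, (7.2) and $|B|\le n/T$,

$$\Big|\frac1n\sum_{j\notin B}f_j(X_j)^2-L^2\Big|\preceq u(W+u)+W^2/T.\tag{7.6}$$

**Step 4: test points in $B$.** Unconditionally, $f_j$ is independent of $(X_j,Y_j)$. Hence

$$\mathbb E\big(\mathbb I_{\{j\in B\}}f_j(X_j)^2/\|f_j\|_\mu^2\big)\le A'T^{-q}.$$

By (7.2), (7.3) and (3.1), $\max_{j\in B}\|f_j\|_\mu\le L+C(S_B+u)$ with probability tending to one. It follows that

$$\frac1n\sum_{j\in B}f_j(X_j)^2\preceq(W+u)^2/T.$$

Add this to (7.6), and use (7.5) together with $T\tau W\le T^{-1/2}W^2+T^3\tau^2$. □

#### 7.4.3 Formulation and proof of Lemma 7.3

**Lemma 7.3.** *Let $1<q\le2$, and let $(U_i,V_i)$ be independent pairs of random vectors in a Euclidean space, with the $V_i$ centred. Suppose $\sum_i\mathbb E|\langle g,V_i\rangle|^q\le\sigma^q\|g\|^q$ for every fixed $g$. Then there is a random $\eta\ge0$, with $\mathbb E\eta$ bounded by a constant depending only on $q$, such that*

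$$\Big|\sum_{i\ne j}\langle U_i,V_j\rangle\Big|\le\eta\,\sigma\Big\{\Big\|\sum_iU_i\Big\|+\Big(\sum_i\|U_i\|^2\Big)^{1/2}\Big\}.$$

*Proof.* The proof uses Bourgain's random-subset decoupling, as presented by Rudelson and Vershynin (2013). Let $I$ be a uniform random set of indices, and put $U_I=\sum_{i\in I}U_i$ and $V_{I^c}=\sum_{j\notin I}V_j$. The sum to be bounded equals $4\mathbb E_I\langle U_I,V_{I^c}\rangle$.

Set $\eta_I=|\langle U_I,V_{I^c}\rangle|/(\sigma\|U_I\|)$. For fixed $I$, conditioning on $U_I$ and applying the von Bahr–Esseen inequality gives $\mathbb E\eta_I^q\le2$. With $q'=q/(q-1)$, Hölder's inequality bounds the sum by

$$4\sigma(\mathbb E_I\eta_I^q)^{1/q}(\mathbb E_I\|U_I\|^{q'})^{1/q'}.$$

Now $2U_I=\sum_iU_i+\sum_i\theta_iU_i$ with independent uniform signs $\theta_i$. The Kahane–Khintchine inequality (Ledoux and Talagrand 1991, Theorem 4.7) states that

$$\Big(\mathbb E_\theta\Big\|\sum_i\theta_iU_i\Big\|^{q'}\Big)^{1/q'}\le C_q\Big(\sum_i\|U_i\|^2\Big)^{1/2}.$$

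The lemma follows with $\eta$ a constant multiple of $(\mathbb E_I\eta_I^q)^{1/q}$. □

## REFERENCES

Abramson, I. (1982), "On bandwidth variation in kernel estimates: a square root law," *Annals of Statistics*, 10, 1217–1223.

Ait-Saïdi, A., Ferraty, F., Kassa, R., and Vieu, P. (2008), "Cross-validated estimations in the single-functional index model," *Statistics*, 42, 475–494.

Azadkia, M. (2019), "Optimal choice of k for k-nearest neighbor regression," arXiv:1909.05495.

Baraud, Y., and Maillard, G. (2025), "Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression," arXiv:2506.00852.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Conn, D., and Li, G. (2017), "An oracle property of the Nadaraya–Watson kernel estimator for high dimensional nonparametric regression," arXiv:1711.09200.

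Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. (2016), "Sub-Gaussian mean estimators," *Annals of Statistics*, 44, 2695–2725.

Ding, Y., Li, R., and Xue, L. (2025), "New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression," arXiv:2511.15841.

Ferraty, F., Martínez-Calvo, A., and Vieu, P. (2011), "Thresholding in nonparametric functional regression with scalar response," in *Recent Advances in Functional Data Analysis and Related Topics*, Physica-Verlag, 103–109.

Ferraty, F., Martínez-Calvo, A., and Vieu, P. (FMV), "Theoretical advances for cross-validation procedures in structural analysis of functional data," technical report.

Fournier, N., and Guillin, A. (2015), "On the rate of convergence in Wasserstein distance of the empirical measure," *Probability Theory and Related Fields*, 162, 707–738.

Härdle, W., and Marron, J. (1985), "Optimal bandwidth selection in nonparametric regression function estimation," *Annals of Statistics*, 13, 1465–1481.

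Kuchibhotla, A., and Patra, R. (2022), "On least squares estimation under heteroscedastic and heavy-tailed errors," *Annals of Statistics*, 50, 277–302.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Leung, D. (2005), "Cross-validation in nonparametric regression with outliers," *Annals of Statistics*, 33, 2291–2310.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016), "Batched bandit problems," *Annals of Statistics*, 44, 660–681.

Rachdi, M., and Vieu, P. (2007), "Nonparametric regression for functional data: automatic smoothing parameter selection," *Journal of Statistical Planning and Inference*, 137, 2784–2801.

Rogers, W., and Wagner, T. (1978), "A finite sample distribution-free performance bound for local discrimination rules," *Annals of Statistics*, 6, 506–514.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright inequality and sub-gaussian concentration," *Electronic Communications in Probability*, 18, no. 82.

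Stone, C. (1982), "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10, 1040–1053.

von Bahr, B., and Esseen, C.-G. (1965), "Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2," *Annals of Mathematical Statistics*, 36, 299–303.
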